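# Optimal Exponents for Nested Statistical Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

Generalized $N$-body problems nest sums and maxima over a set of $N$ points, with arithmetic on distances, weights and partial results in between. With $n$ nested variables, direct evaluation costs $O(N^n)$. We determine the optimal exponent of $N$ for every pattern of nesting, at fixed relative error and conditionally on the Strong Exponential Time Hypothesis (SETH). We assume bounded intrinsic dimension, nonnegative log-Lipschitz arithmetic, and a polynomial range of distances and weights.

The exponent is $1+\nu$, where $\nu$ is the largest number of maxima in a chain of nested reductions, leaving out the two innermost levels. Sums do not contribute. A randomized algorithm attains $O(N^{1+\nu+\delta})$ for every $\delta>0$. Under SETH, every pattern has a problem that cannot be solved in time $O(N^{1+\nu-\delta})$. We also show that expressions built from pairwise kernels without division or minima take deterministic time $O(N\log^3\Delta)$ on data of spread $\Delta$, however their sums and maxima alternate.

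## 1 Introduction

Nearest-neighbor search and kernel summation apply one *reduction*, an extremum or a sum, to the references of each query. They are the simplest members of the family of generalized $N$-body problems [3, 4], in which reductions may be nested. An example with four reductions is

$$f(q)=\max_{x}\sum_{y}\Phi\Big(\max_{z}\sum_{u}\Psi(q,x,y,z,u)\Big),\tag{1}$$

where $\Psi$ depends on the distances and weights of five points. Direct evaluation for all $q$ costs $O(N^5)$. We ask how much of this cost can be removed when the data have low intrinsic dimension.

**Pairwise Algorithms.** Ram, Lee, March and Gray [1] analyzed dual-tree algorithms on cover trees [2] under a bounded expansion constant [5]. They stated linear bounds for problems with one reduction, and proposed problems on $n$-tuples as the next target. Curtin et al. [6] and Elkin and Kurlin [7] revised that analysis, introducing parameters for tree imbalance. Well-separated pair decompositions [8, 9] give another approach to pairwise problems.

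**Higher-Order Algorithms.** Multi-tree methods exist for $n$-point correlations [10] and for sums of products of pairwise potentials [11]. The latter work guarantees the error and studies the running time experimentally. Near-linear approximation schemes are known for clustering and for several families of distance problems [12, 13]. Variable elimination [14] handles nested reductions without using geometry, but its exponent grows with the number of variables that interact. We know of no published tight exponents for nested reductions over a metric space.

**Our Contribution.** We consider fixed formulas whose functions are nonnegative and *log-Lipschitz*, so that relative errors grow by at most a constant factor. The data have bounded doubling dimension. This holds when the query and reference sets each have bounded expansion constant, whatever their relative position. All bounds include tree construction.

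- **Positive expressions (Theorem 3.1).** Any expression built from pairwise kernels by sums, maxima, products and positive powers can be approximated within $1+\epsilon$ in deterministic time $O(N\log^3\Delta)$. Here $\Delta$ is the spread of the data.
- **General nested problems (Theorem 4.2).** Allow arbitrary log-Lipschitz functions, including division, between the reductions, and assume that distances and weights have polynomial range. Then randomized time $O(N^{1+\nu+\delta})$ suffices for a factor $1+\epsilon$. The integer $\nu$ counts nested maxima, except those in the two innermost levels or inside positive expressions.
- **Optimality (Theorem 5.1).** Under SETH, $1+\nu$ is the optimal exponent for every pattern of nesting, in the worst case over the functions. This holds for equally spaced points on a line, even if an error factor $2^{(\log N)^{1-\theta}}$ is allowed for a fixed $\theta>0$. In contrast, at polynomial range a factor $N^\delta$ is always attainable in time $O(N\log^3N)$ (Theorem 4.1).

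For example, the pattern in (1) has exponent 2. It drops to 1 when $\Phi$ is a positive power and $\Psi$ is a product of pairwise kernels.

Positive expressions include multibody product potentials and marginal MAP values of fixed pairwise models whose states are data points. Problems with $\nu=0$ include any fixed number of nonlinear updates

$$g_{j+1}(x,y)=\Phi\Big(\sum_z\Psi\big(g_j(x,z),g_j(z,y)\big)\Big),$$

started from a kernel and followed by a sum over $y$. These take almost linear time although each $g_j$ has $N^2$ entries.

Several ideas come from earlier work. Eliminating variables by recording local information is standard for sparse structures and bounded twin-width [15, 16]. Our rounding of norms is related to $\epsilon$-kernels [17], and sampling from a coarse estimate goes back to Karp and Luby [18]. The smoothness condition resembles that of [19]. The lower bound uses orthogonal vectors [20, 21], as do classifications of first-order graph properties [22].

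**Outline.** Section 2 associates a tree with every tuple of points and shows how to eliminate one variable. Section 3 treats positive expressions, and Section 4 treats general nested problems. Section 5 proves the lower bounds, and Section 6 discusses the limits of the results.

## 2 Cover Trees and Skeletons

The input is a metric space $(X,d)$ of $N$ points. Each point carries a fixed number of nonnegative weights. Subsets, such as query and reference sets, are marked by 0/1 weights. Let $\Delta\ge2$ bound the ratio of the largest distance to the smallest nonzero distance. We use two assumptions.

- **(A1)** For all $r>0$ and $s\ge1$, a subset of $X$ whose pairwise distances lie in $(r,sr]$ has at most $(2s)^\lambda$ points.
- **(A2)** All nonzero distances, weights and bandwidths lie in $[N^{-\beta},N^\beta]$.

Assumption (A1) is bounded doubling dimension, and is in force throughout. It follows from a bounded expansion constant $c$, that is, from $|B(p,2r)|\le c|B(p,r)|$. Indeed, the balls of radius $r/2$ about the points of the subset are disjoint. Enlarging the least populous one by a factor $2s+1$ covers them all, so there are at most $c^{\lceil\log_2(2s+1)\rceil}$ of them. Thus (A1) also holds for the union of a bounded number of such sets.

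Write $a\approx_t b$ if $a\le tb$ and $b\le ta$. In particular, zero approximates only zero. Sums and maxima preserve this relation.

**Definition 2.1.** *A function $\Phi:[0,\infty)^r\to[0,\infty)$ is **log-Lipschitz** if there is $\gamma\ge1$ such that, for all $t\ge1$, the relations $y_i\approx_t y_i'$ for all $i$ imply $\Phi(y)\approx_{t^\gamma}\Phi(y')$.*

Examples are sums, products, powers, minima, maxima, $\log(1+y)$, tests for zero, and quotients with the convention $a/0=0$. The class is closed under composition. It contains the Coulomb and rational quadratic kernels.

Arithmetic, comparisons, random draws, and evaluations of $d$ and of the functions in the formula have unit cost. Hidden constants depend on the formula, on $\lambda$ and $\beta$, and on the accuracy parameters. We may assume that $N$ exceeds any such constant. At most $n$ variables are in scope at once.

**The cover tree.** In this section only, rescale distances so that the smallest nonzero one is $9^n+1$. Choose an integer $H=O(\log\Delta)$ with $2^H\ge\operatorname{diam}X$. We use sets

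$$X=C_0\supseteq C_1\supseteq\dots\supseteq C_H,\qquad |C_H|=1.$$

Distinct points of $C_i$ are more than $2^i$ apart, and every $x\in X$ has a *center* in $C_i$ within $2^i$. A *node* at level $i$ is a pair $(i,u)$ with $u\in C_i$, and its parent is its center in $C_{i+1}$. The level-$i$ ancestor $a_i(x)$ of $x$ satisfies $d(x,a_i(x))<2^{i+1}$.

**Lemma 2.1.** *(Construction) In time $O(NH)$ one can build this tree and list, for each $u\in C_i$, the $O(1)$ points of $C_i$ within $9^{n+1}2^i$ of $u$.*

*Proof.* Work downward. Initialize $C_i=C_{i+1}$, scan $X$, and add each point that has no current member within $2^i$. Two points within $9^{n+1}2^i$ of each other have level-$(i+1)$ centers within $(9^{n+1}+4)2^i\le9^{n+1}2^{i+1}$. So the previous lists supply all candidates, both for the scan and for the new lists. By (A1), each center serves $O(1)$ members of $C_i$. Each level therefore costs $O(N)$. ∎

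Call nodes at levels $i-1$ and $i$ *admissible partners* if their distance is at most $9^n2^i$. Each node has $O(1)$ partners, which we obtain from the lists and number.

**Skeletons.** Put $r_k=9^{k-1}$ and fix an order on $X$. We associate a rooted tree $T(\bar x)$, the *skeleton*, with each tuple $\bar x=(x_1,\dots,x_k)$. For $k=1$, it is the cover tree path from $x_1$ to the root.

To form $T(\bar x,z)$, call a level-$i$ node $w$ of $T(\bar x)$ *near* $z$ if
$$d(w,a_i(z))\le8r_k2^i.$$
The root is near $z$. Let $t$ be the lowest level with a near node, and let $v$ be the first near node at that level. We say that $z$ *attaches* at $v$. Add the path $a_{t-1}(z),\dots,a_0(z)$ below $v$. Its nodes are new, by the minimality of $t$. If $t=0$, then $z$ is already the leaf $v$ and nothing is added.

The leaves of $T(\bar x)$ are the points $x_i$. By induction, an edge whose upper end has level $i$ has length at most $r_k2^i$, since $8r_k+1\le r_{k+1}$. Hence all edges join admissible partners, and a level-$i$ node is within $2r_k2^i$ of its descendants.

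**Lemma 2.2.** *(Locality)*

*(a) Distinct leaves of $T(\bar x)$ whose lowest common ancestor has level $\ell$ are at distance at least $7^{-k}2^\ell$.*

*(b) For a constant $D_0$, the set of points that attach at $v$ is determined by the part of $T(\bar x)$ within $D_0$ edges of $v$.*

*Proof.* (a) We use induction on $k$. Let $z$ attach at $v$ at level $t\ge1$, and let $y$ be an old leaf. The level-$(t-1)$ ancestor of $y$ in the skeleton is not near $z$. Thus
$$d(z,y)>(8r_k-2r_k-2)2^{t-1}\ge2r_k2^t.$$
This suffices if the lowest common ancestor of $z$ and $y$ is $v$. Otherwise take an old leaf $x$ below $v$. It has the same lowest common ancestor with $y$ as $z$ does. Moreover,
$$d(x,z)\le(2r_k+8r_k+2)2^t\le6\,d(z,y).$$
So $d(z,y)\ge d(x,y)/7$.

(b) The parent of a near node is near, because $(8r_k+2r_k+2)2^i\le8r_k2^{i+1}$. Thus $z$ attaches at a level-$t$ node $v$ exactly when $v$ is the first near node at level $t$ and no node at level $t-1$ is near.

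Suppose $v$ is near $z$. Any node that prevents attachment is a near level-$t$ node $w$ or a child of one. Such a $w$ is within $16r_k2^t$ of $v$, so leaves below $v$ and $w$ are within $20r_k2^t$ of each other. By (a), $v$ and $w$ have a common ancestor at level $t+O(1)$. ∎

**Views and tables.** Fix a sufficiently large constant $D\ge D_0$. Label each skeleton node by the set of indices $i$ such that $x_i$ lies at or below it. The nodes with a given label $I$ form a path $e_I$, called a *segment*. Other segments meet it only above its top or below its bottom.

The *view* $W_I(\bar x)$ is the labelled subtree within $D$ edges of $e_I$, including the identities of its nodes. It is empty if $I$ is not a label.

**Definition 2.2.** *A **table** is a stored nonnegative function of one view $W_I(\bar x)$, where $\emptyset\ne I\subseteq\{1,\dots,k\}$. A **monomial** is a product of tables.*

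Products and positive powers of monomials are monomials, and one table for each $I$ always suffices.

**Lemma 2.3.** *(Size and accuracy) A table needs $O(NH^2)$ entries, and the views of a given tuple can be found in time $O(H)$. Each weight $w(x_i)$ is a sum of $O(1)$ tables. For fixed $\eta>0$ and large enough $D$, there is also a sum of $O(1)$ tables $\tilde d_{ij}\approx_{1+\eta}d(x_i,x_j)$. Every nonnegative function of $\tilde d_{ij}$ is such a sum as well.*

*Proof.* Any skeleton edge that is not a cover tree edge has an upper end with at least two children. It therefore does not lie within a segment. So a segment is specified by its bottom node and its length, which gives $O(NH^2)$ choices. The rest of a view consists of $O(1)$ labelled nodes reached through admissible partners, which gives $O(1)$ further choices. A skeleton has $O(H)$ nodes and is built in time $O(H)$.

The view $W_I$ shows whether $I$ is the smallest label containing $i$ and $j$. If it is, the bottom of $e_I$ is the lowest common ancestor of $x_i$ and $x_j$, say at level $\ell$. For $i=j$ this node is $x_i$, which gives its weights.

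In general, let $\tilde d_{ij}$ be the distance between the skeleton ancestors of $x_i$ and $x_j$ at level $\max(\ell-D,0)$. Both are in $W_I$. This value is exact if $\ell\le D$. Otherwise its error is at most
$$4r_n2^{\ell-D}\le4r_n7^n2^{-D}d(x_i,x_j).$$
For each $I$, store the desired value if $I$ is the smallest such label, and zero otherwise. ∎

We fill tables for all candidate views described in this proof. Entries at candidates that arise from no tuple are irrelevant.

**Eliminating a variable.** Suppose $z$ attaches at a level-$t$ node $v$ of $T(\bar x)$. Its *signature* $\sigma$ records:

- the label $J$ of $v$;
- the numbers of edges from $v$ to the top and bottom of $e_J$, each truncated at $D$;
- the partner numbers of the first $\min(D,t)$ steps down the new path.

There are $O(1)$ signatures. Let $U_v$ be the labelled subtree of $T(\bar x)$ within $D$ edges of $v$, with $v$ marked.

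**Lemma 2.4.** *(Insertion) The points that attach at $v$ with signature $\sigma$ form a set $Z(U_v,\sigma)$ that depends only on $U_v$ and $\sigma$. These sets can be listed, for all candidates $U_v$, in total time $O(NH)$. For $z\in Z(U_v,\sigma)$, the views of $(\bar x,z)$ are determined as follows.*

1. *The view of $\{k+1\}$ is determined by $(U_v,z)$.*
2. *The views of $J$ and $J\cup\{k+1\}$ are determined by $(W_J(\bar x),v,\sigma)$.*
3. *For every other nonempty $I\subseteq\{1,\dots,k\}$, the views of $I$ and $I\cup\{k+1\}$ are determined by $(W_I(\bar x),\sigma)$.*

*Proof.* The first assertion follows from Lemma 2.2(b). For each $z$ and level $t$, there are $O(1)$ candidates for $v$ and $U_v$. Testing them all lists the sets.

Insertion adds the new path and puts $k+1$ into the labels of $v$ and its ancestors. Nothing else changes. This proves item 1. The two segments in item 2 partition the old $e_J$, and $\sigma$ specifies all new nodes within $D$ edges of them.

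In item 3, both views are empty if $e_I$ is empty. Otherwise $e_I$ keeps its nodes, and its label gains $k+1$ exactly when $I\supsetneq J$. A path from $e_I$ to $v$ enters $e_J$ at the bottom if $I\subsetneq J$, and at the top otherwise. The truncated distance from that end to $v$ tells us whether $v$ is in $W_I$, and where. It also tells us which visible nodes of $e_J$ lie at or above $v$. Any other visible node gains $k+1$ exactly when its label strictly contains $J$. Finally, $\sigma$ specifies the visible part of the new path. ∎

Consequently, every monomial in $k+1$ variables factors as

$$m(\bar x,z)=A_\sigma(\bar x)\,B_\sigma(W_J,v)\,C(U_v,z)\qquad\text{for }z\in Z(U_v,\sigma),\tag{2}$$

where $A_\sigma$ is a monomial in $k$ variables. Here and below, $J$ is the label recorded in $\sigma$.

**Lemma 2.5.** *(Exact reduction) Let $\bigoplus$ be a sum or a maximum, and let $m$ be a monomial. In time $O(NH^3)$ one can compute $O(1)$ monomials $m_\sigma$ such that*
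$$\bigoplus_{z\in X}m(\bar x,z)=\bigoplus_\sigma m_\sigma(\bar x)\qquad\text{for all }\bar x.$$
*Afterwards, for any $\bar x$ at which this value is nonzero, one can sample $z$ with probability proportional to $m(\bar x,z)$ in time $O(H+\log N)$.*

*Proof.* Compute
$$S(U,\sigma)=\bigoplus_{z\in Z(U,\sigma)}C(U,z),\qquad E_\sigma(W_J)=\bigoplus_{v\in e_J}B_\sigma(W_J,v)\,S(U_v,\sigma),$$
with empty reductions equal to zero. The first step costs $O(NH)$ in total, and the second costs $O(H)$ per view. By (2), we may take $m_\sigma=A_\sigma E_\sigma$.

To sample, use the version of $S$ with sums. Choose among the $O(H)$ pairs $(v,\sigma)$ with weights $A_\sigma B_\sigma S$. Then choose $z$ by binary search in stored prefix sums of $C(U_v,\cdot)$. ∎

## 3 Runtime Analysis of Positive Expressions

**Definition 3.1.** *A **positive expression** is built from positive constants, weights $w(x_i)$ and kernel values $K(d(x_i,x_j)/h)$, with $K$ log-Lipschitz and bandwidth $h>0$, by the operations*
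$$f+f',\quad ff',\quad\max(f,f'),\quad f^b\ (b>0),\quad\sum_{z\in X}f(\bar x,z),\quad\max_{z\in X}f(\bar x,z).$$

Each subexpression is regarded as a function of all variables in scope, in their order of introduction. Setting $K(0)=0$ excludes coincident points.

Lemma 2.5 does not handle alternation, because a maximum does not distribute over a sum of monomials. We replace both operations by norms of boundedly many monomials. Normalized norms in a fixed dimension form a compact family, so a bounded amount of information identifies each one approximately.

**Definition 3.2.** *A **gauge** is a monotone, subadditive, positively homogeneous function $g:[0,\infty)^M\to[0,\infty)$ that equals 1 on each coordinate unit vector.*

Thus $\|y\|_\infty\le g(y)\le\|y\|_1$. We write $\circ$ for the coordinatewise product.

**Lemma 3.1.** *(Compression) For fixed $M$ and $\eta>0$ there is a finite family $\mathcal G$ of gauges, each evaluable in constant time, with the following property. Let $g_1,\dots,g_R$ be gauges evaluable in constant time, let $b_1,\dots,b_R\in[0,\infty)^M$, and let $p\in[1,\infty]$. In time $O(R+1)$ one can find $S\in[0,\infty)^M$ and $g\in\mathcal G$ such that*
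$$\big\|\big(g_j(b_j\circ y)\big)_{j\le R}\big\|_p\approx_{1+\eta}g(S\circ y)\qquad\text{for all }y\ge0.$$

*Proof.* Let $F(y)$ denote the left side, and put $S_i=\|(b_{j,i})_j\|_p$. If $S_i=0$, then $F$ does not depend on $y_i$. With the convention $a/0=0$, set
$$G(y)=F\big((y_i/S_i)_i\big)+\sum_{i:S_i=0}y_i.$$
Then $G$ is a gauge, evaluable in time $O(R+1)$, and $F(y)=G(S\circ y)$.

Take an integer $Q\ge3M/\eta$ and put $\Gamma=\{0,1/Q,\dots,1\}^M$. Let $\mathcal G$ consist of the functions $y\mapsto\max_{a\in A}\langle a,y\rangle$, where $A\subseteq\Gamma$ contains the coordinate unit vectors.

By duality for the norm $G(|y|)$, the gauge $G$ is the maximum of the nonnegative linear forms that it dominates. Their coefficient vectors lie in $[0,1]^M$ and include the coordinate unit vectors. Rounding these vectors down to $\Gamma$ gives a member of $\mathcal G$ within $M/Q$ of $G$ on the unit cube.

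By exhaustive search, find $g\in\mathcal G$ within $M/Q$ of $G$ at all points of $\Gamma$. Gauges are 1-Lipschitz in $\ell_1$, so $|g-G|\le3M/Q\le\eta$ on the cube. Both functions are at least 1 when $\|y\|_\infty=1$. Homogeneity now gives $g\approx_{1+\eta}G$ everywhere. ∎

**Theorem 3.1.** *Assume (A1), and fix a positive expression $f$ and $\epsilon>0$. In deterministic time $O(N\log^3\Delta)$ one can compute $M=O(1)$ monomials such that*

$$f(\bar x)\approx_{1+\epsilon}g\big(m_1(\bar x),\dots,m_M(\bar x)\big)^a\qquad\text{for all }\bar x.\tag{3}$$

*The exponent $a>0$ and the gauge $g$ are fixed, and $g$ is evaluable in constant time. In particular, an expression with one free variable can be approximated at all points within this time. The bound does not depend on the weights or bandwidths.*

*Proof.* We use induction on the expression. Each operation multiplies logarithmic errors by at most a constant that depends only on the expression. It therefore suffices to perform every step with an arbitrarily small fixed error. Lemma 2.3 represents the atoms, with $g=\|\cdot\|_1$ and $a=1$.

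*Changing the exponent.* For $\rho\ge1$, the function $g_\rho(y)=g(y_1^\rho,\dots,y_M^\rho)^{1/\rho}$ is monotone and homogeneous and has a convex unit ball. It is therefore a gauge. Since $g(m)^a=g_\rho(m^{1/\rho})^{a\rho}$, we may increase exponents until they agree and are at least 1.

*Pointwise operations.* A power changes only $a$. For the sum or maximum of $g(m)^a$ and $g'(m')^a$, combine the two gauges by the $\ell_a$ or $\ell_\infty$ norm. For their product, use the monomials $m_im_j'$ and the gauge $y\mapsto g\big((g'(y_{i,\cdot}))_i\big)$.

*Reductions.* We must represent $\|(g(m(\bar x,z)))_{z\in X}\|_p$, where $p=a$ for a sum and $p=\infty$ for a maximum. Apply (2) to all $M$ monomials, so that $A_\sigma$, $B_\sigma$ and $C$ are vectors.

For each $(U,\sigma)$, Lemma 3.1 gives
$$\big\|\big(g(C(U,z)\circ y)\big)_{z\in Z(U,\sigma)}\big\|_p\approx_{1+\eta}g_{U,\sigma}\big(S(U,\sigma)\circ y\big).$$
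For each $(W_J,\sigma)$, a second application gives
$$\big\|\big(g_{U_v,\sigma}(S(U_v,\sigma)\circ B_\sigma(W_J,v)\circ y)\big)_{v\in e_J}\big\|_p\approx_{1+\eta}g_{W_J,\sigma}\big(E_\sigma(W_J)\circ y\big).$$
These computations take time $O(NH^3)$. Both estimates hold for every $y$, so we may substitute $y=A_\sigma(\bar x)$. Up to a factor $(1+\eta)^2$, the required norm equals
$$\Big\|\Big(g'\big(\mathbf 1[g_{W_J,\sigma}=g']\;E_\sigma(W_J)\circ A_\sigma(\bar x)\big)\Big)_{\sigma,\ g'\in\mathcal G}\Big\|_p.$$
The indicator and each coordinate of $E_\sigma$ are tables. This is therefore a fixed gauge of $O(1)$ monomials.

Finally, evaluating (3) at one tuple takes time $O(H)$. ∎

Each reduction is rounded only twice, so the error does not accumulate over the levels of the cover tree.

## 4 Runtime Analysis of Nested Programs

We now allow arbitrary log-Lipschitz computations between reductions.

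**Definition 4.1.** *A **program** in the variables $\bar x$ is a formula $\Phi(y_1,\dots,y_r)$, where $\Phi$ is a fixed log-Lipschitz function and each argument is one of the following:*

- *a weight $w(x_i)$, a distance $d(x_i,x_j)$, or any other positive expression in $\bar x$;*
- *a reduction $\sum_{z\in X}f(\bar x,z)$ or $\max_{z\in X}f(\bar x,z)$, where $f$ is a program.*

*The **shape** of a program is the forest of its reductions of the second kind, ordered by nesting and labelled as sums or maxima. Leaves have height 1, and every other reduction has height one more than its highest child. The **extremal depth** $\nu$ is the largest number of maxima of height at least 3 on a path from a root to a leaf.*

Reductions inside positive expressions are not part of the shape. Parameters that vary with the input, such as a bandwidth, are passed to $\Phi$ as weights.

Minima need no separate treatment. The value $\min_zf$ is zero if $\max_z\mathbf 1[f=0]=1$, and is $1/\max_z(1/f)$ otherwise. So a minimum contributes to $\nu$ exactly as a maximum does.

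Throughout this section we assume (A1) and (A2), so $H=O(\log N)$. Every nonzero table entry or coefficient below lies in $[N^{-O(1)},N^{O(1)}]$. Indeed, each is obtained from the input by a bounded number of fixed log-Lipschitz maps and reductions over polynomially many terms.

### 4.1 Coarse Approximation

**Definition 4.2.** *A function is **$L$-colored** if it depends only on the colors of the views of its argument, for a stored coloring of views with $L$ colors. A **step function with $L$ pieces** is a function $\sum_{\omega=1}^Lh_\omega\chi_\omega$, where the $h_\omega\ge0$ are constants and the $\chi_\omega$ are 0/1 monomials whose sum is 1 on every tuple.*

An $L$-colored function is a step function with $L^{O(1)}$ pieces, one for each list of colors. A step function is both the sum and the maximum of its terms, so Lemma 2.5 applies to it with either reduction.

**Lemma 4.1.** *(Rounding) For $t>1$, a fixed log-Lipschitz function of $O(1)$ tables is approximated within a factor $t$ by an $L$-colored function with $L=(2+\log N/\log t)^{O(1)}$.*

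*Proof.* Round each nonzero entry down to a power of $t^{1/\gamma}$, where $\gamma$ is the log-Lipschitz constant. Color each view by its list of rounded entries. ∎

**Theorem 4.1.** *Assume (A1) and (A2). For every fixed program and $\delta>0$, an $O(1)$-colored function that approximates it within a factor $N^\delta$ on all tuples can be computed in deterministic time $O(N\log^3N)$.*

*Proof.* We prove the statement for all $\delta$ at once, by induction over programs and their arguments. For a positive expression, apply Theorem 3.1 and then Lemma 4.1 with $t=N^{\delta/2}$.

For a reduction, approximate the inner program within $N^{\delta/2}$. By Lemma 2.5, the reduction of this approximation is a sum or maximum of $O(1)$ monomials. Apply Lemma 4.1 with $t=N^{\delta/2}$.

For $\Phi(y_1,\dots,y_r)$, approximate each argument within $N^{\delta/\gamma}$ and take the product of the colorings. ∎

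### 4.2 The Two Innermost Reductions

At accuracy $1+\epsilon$, Lemma 4.1 produces polylogarithmically many colors, so the preceding induction no longer applies. Two reductions can nevertheless be eliminated.

**Lemma 4.2.** *Let $f(\bar x,z)$ be $L$-colored, and fix $\eta>0$. Then $\bigoplus_zf(\bar x,z)$ is approximated within $1+\eta$ by a step function with $(L\log N)^{O(1)}$ pieces. It can be computed in time $N(L\log N)^{O(1)}$.*

*Proof.* For a signature $\sigma$, let $\alpha_\sigma(\bar x)$ list the colors of the new views in item 3 of Lemma 2.4. Each entry is a function of one view of $\bar x$. Where that view is incompatible with $\sigma$, define the entry arbitrarily.

On $Z(U_v,\sigma)$, the value of $f$ is determined by $\alpha_\sigma(\bar x)$, two colors that depend on $(W_J,v,\sigma)$, and one color that depends on $(U_v,z)$. Write this value as $h_\sigma(\alpha_\sigma(\bar x),W_J,v,z)$. For every possible list $\alpha$, form the table
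$$Y_{\sigma,\alpha}(W_J)=\bigoplus_{v\in e_J}\ \bigoplus_{z\in Z(U_v,\sigma)}h_\sigma(\alpha,W_J,v,z).$$
After counting the points of each color in every $Z(U,\sigma)$, we obtain each entry in time $O(HL)$. Then
$$\bigoplus_zf(\bar x,z)=\bigoplus_\sigma Y_{\sigma,\alpha_\sigma(\bar x)}(W_J).$$

Partition the tuples by the value of $(\alpha_\sigma(\bar x))_\sigma$. There are $L^{O(1)}$ parts, and the indicator of each is a monomial. On one part, the right side is a sum or maximum of $O(1)$ fixed tables. Apply Lemma 4.1 separately on each part. ∎

**Lemma 4.3.** *Fix a program and $\eta>0$. After deterministic preprocessing in time $N\log^{O(1)}N$, each reduction of height at most 2 can be evaluated within $1+\eta$ at any tuple in time $\log^{O(1)}N$.*

*Proof.* Take all intermediate errors to be sufficiently small constants. By Theorem 3.1 and Lemma 4.1, the program inside a reduction of height 1 is approximated by a function with polylogarithmically many colors. Lemma 4.2 approximates the reduction itself by a step function with polylogarithmically many pieces.

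Now consider the program $\Phi(y_1,\dots,y_r)$ inside a reduction of height 2. Each argument has such a step approximation. Products of their indicator monomials give a common refinement, on whose pieces all the approximate arguments are constant. Hence the program also has a step approximation with polylogarithmically many pieces.

Apply Lemma 2.5 to each piece. The result is a sum or maximum of polylogarithmically many stored monomials, each evaluable in time $O(H)$. ∎

### 4.3 Approximation Under Relative Error

Algorithm 1 enumerates the remaining maxima and samples the remaining sums. Before it runs, we preprocess the positive expressions by Theorem 3.1 and the reductions of height at most 2 by Lemma 4.3, both with error $1+\eta$. For each subprogram $f'$, Theorem 4.1 supplies an approximation $\psi_{f'}\approx_{N^\xi}f'$. The small constants $\eta$ and $\xi$ are chosen below.

---

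**Algorithm 1: Eval**(program $\Phi(y_1,\dots,y_r)$, tuple $\bar x$)

1. For each argument $y_i$, compute $\hat y_i$ by the first applicable rule:
   - If $y_i$ is a positive expression or has height at most 2, use its stored approximation.
   - If $y_i=\max_zf'(\bar x,z)$, set $\hat y_i=\max_{z\in X}\mathbf{Eval}(f',(\bar x,z))$.
   - If $y_i=\sum_zf'(\bar x,z)$ and $\sum_z\psi_{f'}(\bar x,z)=0$, set $\hat y_i=0$.
   - Otherwise draw $z_1,\dots,z_R$ independently with probabilities $\pi(z)\propto\psi_{f'}(\bar x,z)$, and set
   $$\hat y_i=\frac1R\sum_{j=1}^R\frac{\mathbf{Eval}(f',(\bar x,z_j))}{\pi(z_j)}.$$
2. Return $\Phi(\hat y_1,\dots,\hat y_r)$.

---

**Theorem 4.2.** *Assume (A1) and (A2). Fix a program of extremal depth $\nu$ and constants $\epsilon,\delta>0$. After deterministic preprocessing in time $N\log^{O(1)}N$, **Eval** approximates the program within $1+\epsilon$ at any given tuple in time $O(N^{\nu+\delta})$, with failure probability at most $N^{-2}$.*

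*In particular, a program with one free variable can be approximated at all points in total time $O(N^{1+\nu+\delta})$, with probability at least $1-1/N$.*

*Proof.* Consider a sampled sum with true value $s=\sum_zf'(\bar x,z)$. The functions $f'$ and $\psi_{f'}$ have the same support, so the case $s=0$ is handled exactly. Otherwise the random variable $f'(\bar x,z)/\pi(z)$ has mean $s$, and
$$0\le\frac{f'(\bar x,z)}{\pi(z)}=\frac{f'(\bar x,z)}{\psi_{f'}(\bar x,z)}\sum_u\psi_{f'}(\bar x,u)\le N^{2\xi}s.$$
Take $R=\lceil C_0N^{2\xi}\log N\rceil$ for a sufficiently large constant $C_0$. By the Chernoff bound, the average of $R$ independent copies approximates $s$ within $1+\eta$, except with probability $N^{-n-3}$. For $\xi<1/2$ the recursion makes $O(N^n)$ calls. So all these averages are accurate with probability at least $1-N^{-2}$.

Suppose they are. Replacing the true values in an average by factor-$t$ approximations changes the average by at most a factor $t$. The same holds for a maximum, and each $\Phi$ raises the factor to a constant power. The output is therefore accurate within $(1+\eta)^{O(1)}$, where the exponent depends only on the program. Choose $\eta$ to make this at most $1+\epsilon$.

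Each $\psi_{f'}$ is a sum of $O(1)$ monomials. By Lemma 2.5, its total and a sample from it cost $O(\log N)$. Along any chain of recursive calls, at most $\nu$ reductions branch $N$ ways and at most $n$ branch $R$ ways. The time per tuple is at most $N^\nu R^n\log^{O(1)}N$. Choosing $\xi=\min(\delta,1)/(4n)$ completes the proof. ∎

**Corollary 4.1.** *Under (A1) and (A2), every fixed program with one free variable whose shape contains only sums can be approximated within $1+\epsilon$ at all points in randomized time $O(N^{1+\delta})$, for all fixed $\epsilon,\delta>0$.*

## 5 Lower Bounds

We use SETH for randomized algorithms. It states that for every $\delta>0$ there is a clause width for which satisfiability on $v$ variables cannot be decided in time $O(2^{(1-\delta)v})$. The lower bounds concern algorithms on a word RAM.

In the *$k$-orthogonal vectors problem*, we are given $k$ lists of $m$ vectors in $\{0,1\}^L$. We must decide whether one can choose a vector from each list so that, in every coordinate, some chosen vector is zero.

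We use a standard consequence of SETH [20, 21, 23]. For all $k\ge2$ and $\delta>0$, there is $C$ such that this problem with $L=\lceil C\log m\rceil$ has no randomized $O(m^{k-\delta})$ algorithm. To derive it, sparsify the formula, split its variables into $k$ equal blocks, and record the clauses that each partial assignment leaves unsatisfied.

For $\nu=0$, writing the output already takes linear time. The next theorem covers all other shapes.

**Theorem 5.1.** *Assume SETH. Fix a shape of extremal depth $\nu\ge1$, and constants $\delta,\theta\in(0,1)$. There is a program of this shape, with one free variable, that no randomized $O(N^{1+\nu-\delta})$ algorithm approximates at all points within a factor $2^{(\log N)^{1-\theta}}$. This holds for $X=\{1,\dots,N\}\subset\mathbb R$, which has expansion constant at most 3, with weights in $\{0,\dots,N\}$.*

*Proof.* Put $k=\nu+1$. Let $x_1$ be the free variable, and let $x_2,\dots,x_k$ be the variables of $\nu$ nested maxima of height at least 3. The innermost of these has a child and a grandchild in the shape. Call their variables $\tau$ and $y$. Each of these two reductions may be a sum or a maximum.

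Restrict every other reduction on this path to a single point by a 0/1 weight. Let the functions ignore the reductions off the path.

*The input.* Take an instance of $k$-orthogonal vectors with $L=\lceil C\log m\rceil$, where $m$ is large in terms of $C$. Set
$$\zeta=\frac{\delta}{2k},\qquad G=L\lceil m^\zeta\rceil,\qquad N=2kmG,\qquad b=\lceil3/\theta\rceil,\qquad\Lambda=2^{\lfloor(\log N)^{1-\theta/2}\rfloor}.$$
Give each vector an interval of $2G$ consecutive points. The first $L$ points form its *group* and represent its coordinates $t=0,\dots,L-1$. Distances within a group are less than $L$, and distances between groups exceed $G$.

We use the following weights.

- The flag $\phi_j$ marks the first point of each group from list $j$.
- The flag $\phi_0$ marks all $L$ points of one arbitrary group.
- The flag $\phi_*$ marks the group points that represent a zero entry.
- At a point representing coordinate $t$, put $w_i=\Lambda^{t_i}$, where $t_1,\dots,t_b$ are the digits of $t$ in base $\lceil L^{1/b}\rceil$. Outside the groups, put $w_i=1$.
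- The numbers $L$ and $\Lambda$ are constant weights.

Since $\log w_i=O((\log N)^{1-\theta/6})$, all weights are at most $N$.

*The program.* Choose a constant $\rho$, depending only on $k$ and $\delta$, such that $(G/L)^\rho\ge N\Lambda$ for large $m$. Define
$$g(\bar x,\tau)=\bigoplus_y\ \phi_*(y)\cdot\prod_{i=1}^b\frac{\min(w_i(\tau),w_i(y))}{\max(w_i(\tau),w_i(y))}\cdot\max_{j\le k}\Big(\frac{L}{\max(L,d(x_j,y))}\Big)^{\rho},$$
$$u(\bar x)=\bigoplus_\tau\frac{\phi_0(\tau)}{g(\bar x,\tau)+1/\Lambda},\qquad f(x_1)=\max_{x_2}\cdots\max_{x_k}\frac{\prod_{j=1}^k\phi_j(x_j)}{u(\bar x)}.$$
All functions used are log-Lipschitz and independent of $m$ and $C$.

*The gap.* Suppose $\phi_j(x_j)=1$ for all $j$, so that $\bar x$ selects one vector from each list. Let $\tau$ represent coordinate $t$.

If a selected vector is zero at $t$, the corresponding point $y$ contributes 1, and so $g\ge1$. Otherwise, each of the $kL$ points in the selected groups contributes at most $1/\Lambda$, because either its flag vanishes or one of its digits differs from that of $t$. Every other point contributes at most $(L/G)^\rho\le1/(N\Lambda)$. In this case $g\le(kL+1)/\Lambda$.

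Thus $0<u\le L$ for an orthogonal selection, and $u\ge\Lambda/(kL+2)$ for any other selection. These bounds hold for sums and maxima alike. Consequently,
$$\max_{x_1}f(x_1)\ge\frac1L\quad\text{if a solution exists},\qquad\max_{x_1}f(x_1)\le\frac{kL+2}{\Lambda}\quad\text{otherwise}.$$
For large $m$, the ratio of these thresholds exceeds the square of the allowed error factor. The approximations therefore decide the instance.

Finally, $N=m^{1+\zeta+o(1)}$. An $O(N^{k-\delta})$ algorithm would solve $k$-orthogonal vectors in time $O(m^{k-\delta/3})$ for every $C$, contradicting SETH. ∎

The polynomial range in (A2) is needed. At quasi-polynomial range, sums become as expensive as maxima.

**Corollary 5.1.** *Keep (A1), and replace the interval in (A2) by $[2^{-(\log N)^\beta},2^{(\log N)^\beta}]$ for a fixed $\beta\ge3$. Consider programs with one free variable and a fixed shape of height $h\ge3$. Each can be approximated within any fixed $1+\epsilon$ at all points in deterministic time $N^{h-1}\log^{O(1)}N$. Under SETH, for every $\delta>0$, one of them has no factor-2 algorithm with running time $O(N^{h-1-\delta})$.*

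*Proof.* The number of levels and the numbers of colors at accuracy $1+\eta$ remain polylogarithmic, so Lemma 4.3 still holds. Enumerate all reductions of height at least 3. Each path contains at most $h-2$ of them.

For the lower bound, put $k=h-1$. Let $x_2,\dots,x_k,\tau,y$ be the variables on a longest path, and repeat the construction with $b=1$ and $\Lambda=N^{k+1}$. The weights are now at most $2^{O(\log^2N)}$. If a solution exists, some output is at least $1/L$. Otherwise every output is at most $N^{k-1}(kL+2)/\Lambda=o(1/L)$, even when the outer reductions are sums. ∎

## 6 Conclusions

For log-Lipschitz programs on data of bounded intrinsic dimension and polynomial range, the optimal exponent under SETH can be read from the pattern of nesting. Sums, positive subexpressions and the two innermost levels add nothing to it. Each remaining maximum along the worst path costs a factor $N$.

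The results have three main limits.

- The lower bound concerns the hardest programs of each shape, and particular programs can be easier.
- The hidden constants are very large, since each reduction can increase the number of tables exponentially or more. We do not claim practical speedups, or exactly linear time.
- Subtraction, hard distance thresholds and the Gaussian kernel are not log-Lipschitz, so the relative error guarantees do not cover them. A Gaussian plus a fixed positive constant is covered, which suffices for kernel sums with absolute error $\epsilon N$.

It remains open whether every positive expression can be approximated in time $O(N)$ once the cover trees are given.
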